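\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\hX}{\widehat X}
\newcommand{\hx}{\widehat x}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\title{Duality for Wasserstein Distributionally Robust Optimization\\ beyond Interchangeability and Positive Radius}
\author{Claude}
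\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yang and Gao proved that the usual dual of a Wasserstein distributionally robust problem is exact at all positive radii if and only if an interchangeability principle holds. They also observed that it can fail at radius zero. We give exact duals in both situations. At positive radii, duality holds on every probability space, for every measurable loss and cost, after the deletion of one set that no transport plan charges. On a Suslin space, duality holds at every radius, including zero, once the multiplier may depend on the destination point. Here the loss is Borel, and the cost is either real-valued and Borel or lower semi-continuous. The main tool is a covering criterion for transport at zero, possibly unattained, cost. It also gives a necessary and sufficient condition for the existence of a worst-case distribution, with no semi-continuity or compactness. In addition, we show that the usual $p$-Wasserstein dual is exact on every metric space.
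\end{abstract}

\section{Introduction}

This paper concerns the worst-case expected loss
\begin{equation}\label{P}
\cL(\rho):=\sup_{\P}\big\{\E_{\P}[f]:\ \cK_c(\hP,\P)\le\rho\big\},\qquad \rho\ge0. \tag{P}
\end{equation}
Here $\P$ ranges over the probability measures on a space $\cX$, $\hP$ is a nominal distribution, and
\[
\cK_c(\mu,\nu):=\inf_{\gamma\in\Gamma(\mu,\nu)}\int c\,d\gamma ,
\]
where $\Gamma(\mu,\nu)$ is the set of couplings of two finite measures of equal mass. The choice $c=d^p$ for a metric $d$ gives a $p$-Wasserstein ball. The usual dual formula is
\begin{equation}\label{D}
\cL(\rho)=\min_{\lambda\ge0}\Big\{\lambda\rho+\E_{\hP}\Big[\sup_{x\in\cX}\big\{f(x)-\lambda c(\hX,x)\big\}\Big]\Big\},\qquad\rho>0. \tag{D}
\end{equation}
It was proved for empirical $\hP$ in \cite{EK,ZG} and on Polish spaces in \cite{BM,GK}; see the survey \cite{KSW}. The most general version known to us is that of Zhang, Yang and Gao \cite[Theorem 1]{ZYG}. For measurable $f$ and $c$, they show that \eqref{D} holds exactly when an interchangeability principle does, and they verify the principle on Suslin spaces. Later work on marginal problems \cite{FPX} and on conditional moment constraints \cite{BKLT,CR} also passes through interchangeability.

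That theorem leaves two questions. The first is what replaces \eqref{D} when interchangeability fails. The second is what replaces it at $\rho=0$, where Slater's condition fails and $\cL$ may jump \cite[Remark 3]{ZYG}. A scalar multiplier can only recover $\cL(0+)$, so conditions based on compactness or on closedness of the value function (reviewed in \cite{CR}) work by excluding the jump. The second question also matters at positive radii, because a worst-case distribution is a point of a ball of radius zero for a suitable slack cost.

We answer both questions; see Table~\ref{tab}.
\begin{itemize}
\item Interchangeability can be dropped altogether if the inner supremum omits one polar set and the expectation is an outer expectation (Theorem~\ref{thm:main}(I)). For $c=d^p$ neither change is needed, whatever the metric space (Proposition~\ref{prop:metric}).
\item On a Suslin space, a multiplier $\Lambda(x)$ depending on the destination makes the dual exact for all $\rho\ge0$, even when $\cL$ jumps (Theorem~\ref{thm:main}(II)). This is the hardest part of the paper.
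\item At positive radii, we characterize attainment in \eqref{P} for Borel losses and real-valued Borel costs (Theorem~\ref{thm:exist}). The criteria in \cite{GK,YKW} concern upper semi-continuous losses and powers of a metric.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Scope of the duality theorems (lsc, usc: lower, upper semi-continuous)}\label{tab}
\begin{tabular}{lllll}
\toprule
& Space & Cost & Loss & Radius\\
\midrule
Blanchet--Murthy \cite{BM} & Polish & lsc & usc & $\rho>0$\\
Gao--Kleywegt \cite{GK} & Polish & $d^p$ & Borel & $\rho>0$\\
Zhang--Yang--Gao \cite{ZYG} & any, if interchangeable & measurable & measurable & $\rho>0$\\
\midrule
Theorem \ref{thm:main}(I) & any & measurable & measurable & $\rho>0$\\
Theorem \ref{thm:main}(II) & Suslin & finite Borel, or lsc & Borel & $\rho\ge0$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:main} states and proves the main theorem, using a covering principle that Section~\ref{sec:cover} discusses. Section~\ref{sec:ex} tests the hypotheses on examples, Section~\ref{sec:ext} gives two extensions, and Section~\ref{sec:end} concludes. The remaining proofs are in the appendices.

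\section{Model Formulation and Main Result}\label{sec:main}

\subsection{Main Assumptions}

\textbf{Notation.} Write $h_+$ and $h_-$ for positive and negative parts. An expectation is $-\infty$ whenever the negative part is not integrable. In the product $\lambda c$, and only there, $0\cdot\infty=\infty$. A \emph{plan} is a probability measure on $\cX\times\cX$ with first marginal $\hP$. The set of plans is $\Gamma_{\hP}$, and the coordinates are $(\hX,X)$. The outer expectation $\E^*_{\hP}[h]$ is the infimum of $\E_{\hP}[g]$ over measurable $g\ge h$. The soft-penalty version of \eqref{P} has value
\[
\cS(\lambda):=\sup_{\P:\,\cK_c(\hP,\P)<\infty}\big\{\E_\P[f]-\lambda\cK_c(\hP,\P)\big\}=\sup_{\rho\ge0}\{\cL(\rho)-\lambda\rho\},\qquad\lambda\ge0 .
\]

The standing assumption is the one in \cite{ZYG}.

\begin{assumption}\label{A}
$(\cX,\cF,\hP)$ is a probability space. The loss $f:\cX\to\R$ is measurable, with $\E_{\hP}[f_-]<\infty$. The cost $c:\cX\times\cX\to[0,\infty]$ is $\cF\otimes\cF$-measurable and vanishes on the diagonal.
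\end{assumption}

Put $\phi_\lambda(\hx,x):=f(x)-\lambda c(\hx,x)$ and $\Phi_\lambda(\hx):=\sup_x\phi_\lambda(\hx,x)$. The interchangeability principle of \cite{ZYG} asks that $\Phi_\lambda$ be $\hP$-measurable with $\E_{\hP}[\Phi_\lambda]=\sup_{\gamma\in\Gamma_{\hP}}\E_\gamma[\phi_\lambda]$. We do not assume it.

\begin{definition}
A set $N\in\cF\otimes\cF$ is \emph{polar} if $\gamma(N)=0$ for every plan $\gamma$. A \emph{gauge} is a measurable function from $\cX$ to $(0,\infty)$. For a polar set $N$ and gauges $\Lambda,\delta$, define
\begin{align*}
\Phi^N_\lambda(\hx)&:=\sup\{f(x)-\lambda c(\hx,x):\ (\hx,x)\notin N\},\\
\Phi_\Lambda(\hx)&:=\sup\{f(x)-\Lambda(x)c(\hx,x):\ x\in\cX\},\\
\Psi_\delta(\hx)&:=\sup\{f(x):\ c(\hx,x)<\delta(x)\}.
\end{align*}
\end{definition}

All three functions are at least $f$ almost everywhere, as the choice $x=\hx$ shows.

A \emph{Suslin space} is a Hausdorff continuous image of a Polish space, and it always carries its Borel $\sigma$-algebra. On such a space $\Phi_\Lambda$ and $\Psi_\delta$ are universally measurable, since their strict superlevel sets are projections of Borel sets.

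Finally, a \emph{step minorant} of a measurable $g\ge f$ is an integrable, countably valued, real function $u<g$. Rounding $g\wedge\epsilon^{-1}$ strictly down to a multiple of $\epsilon$ shows that $\E_{\hP}[g]$ is the supremum of $\E_{\hP}[u]$ over step minorants.

\subsection{Main Result and its Proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{A} hold.
\begin{enumerate}
\item[\upshape(I)] There is a polar set $N$ such that $\cS(\lambda)=\E^*_{\hP}[\Phi^N_\lambda]$ for every $\lambda\ge0$, and
\begin{equation}\label{DN}
\cL(\rho)=\min_{\lambda\ge0}\Big\{\lambda\rho+\E^*_{\hP}\Big[\sup_{x:\,(\hX,x)\notin N}\big\{f(x)-\lambda c(\hX,x)\big\}\Big]\Big\}\qquad\text{for every }\rho>0 .
\end{equation}
Any other polar set gives upper bounds on $\cS(\lambda)$ and $\cL(\rho)$.
\item[\upshape(II)] Let $\cX$ be a Suslin space, and let $c$ be real-valued or lower semi-continuous. Then
\begin{equation}\label{DL}
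\cL(\rho)=\inf_{\Lambda}\Big\{\sup_{x\in\cX}\{\rho\Lambda(x)\}+\E_{\hP}\Big[\sup_{x\in\cX}\big\{f(x)-\Lambda(x)c(\hX,x)\big\}\Big]\Big\}\qquad\text{for every }\rho\ge0 .
\end{equation}
Moreover,
\begin{equation}\label{D0}
\cL(0)=\inf_\delta\ \E_{\hP}\Big[\sup\big\{f(x):\ c(\hX,x)<\delta(x)\big\}\Big].
\end{equation}
Both infima run over gauges.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to \eqref{D}]
Interchangeability is the case of (I) in which $N$ may be empty and the integrand is measurable. In \eqref{DL}, constant multipliers suffice when $\rho>0$. When $\rho=0$ the first term vanishes, and unbounded multipliers become available. For instance, take $\cX=\R$, $c=|\hx-x|$, $f=\one\{x\ne0\}$ and $\hP$ the point mass at $0$, as in \cite[Remark 3]{ZYG}. Every constant multiplier gives $1$. The choice $\Lambda(x)=1/|x|$ for $x\neq0$ gives the true value $\cL(0)=0$.
\end{remark}

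\begin{remark}[Sharpness]
Section~\ref{sec:ex} shows that (I) needs both the polar set and the outer expectation. It also shows that (II) fails if either of its hypotheses is removed, or if $\Lambda$ is taken to be a function of $\hx$ or of $(\hx,x)$.
\end{remark}

The proof uses the following observation. Let $k\ge0$ be measurable, and let finite measures $\gamma_n$ on $\cX\times\cX$ have a common second marginal $\nu$. Then
\begin{equation}\label{tight}
\int (k\wedge1)\,d\gamma_n\to0\quad\Longrightarrow\quad\gamma_n\{k(\hx,x)\ge\delta(x)\}\to0\ \text{ for every gauge }\delta .
\end{equation}
Indeed, the last quantity is at most $\nu\{\delta<t\}+t^{-1}\int(k\wedge1)\,d\gamma_n$ for each $t\in(0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(I)]
\emph{Step 1: Legendre duality.} Let $G(\lambda):=\sup_{\gamma\in\Gamma_{\hP}}\E_\gamma[\phi_\lambda]$. We recall from \cite{ZYG} why
\begin{equation}\label{leg}
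\cS=G\ \text{ on }[0,\infty),\qquad\cL(\rho)=\min_{\lambda\ge0}\{\lambda\rho+G(\lambda)\}\ \text{ for }\rho>0 .
\end{equation}
By the definition of $\cK_c$, $\cS(\lambda)$ is the supremum of $\E_\gamma[\phi_\lambda]$ over plans of finite cost. Any plan with $\E_\gamma[\phi_\lambda]>-\infty$ has $c<\infty$ almost surely. Replacing $X$ by $\hX$ on $\{c>n\}$ gives plans of finite cost, and Fatou's lemma as $n\to\infty$ yields $\cS=G$. The function $\cL$ is concave, nondecreasing and bounded below. If it is finite, a supergradient at $\rho$ attains the minimum in \eqref{leg}. Otherwise $\cL=\infty$ on $(0,\infty)$ and $G\equiv\infty$.

\emph{Step 2: one multiplier.} Fix $\lambda>0$. Let $\Gamma'$ be the set of plans under which $(\phi_\lambda)_-$ is integrable; it contains the diagonal plan. For $\gamma\in\Gamma'$, put $h_\gamma:=\E_\gamma[\phi_\lambda\mid\hX=\cdot\,]$. Two plans can be pasted along any measurable set of first coordinates, so the family $\{h_\gamma\}$ is closed under finite maxima. Its essential supremum $g_\lambda$ is therefore the increasing limit of a sequence $h_{\gamma_n}$. Thus $\E_{\hP}[g_\lambda]=G(\lambda)$, and we may take $g_\lambda\ge f$ everywhere.

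We claim that $N_\lambda:=\{(\hx,x):\phi_\lambda(\hx,x)>g_\lambda(\hx)\}$ is polar. Let $\gamma$ be any plan and put $a:=\gamma(N_\lambda\mid\hX=\cdot\,)$. The measure $\one_{N_\lambda}\gamma+(1-a(\hx))\gamma_n$ is a plan. It lies in $\Gamma'$ because $\phi_\lambda>f(\hx)$ on $N_\lambda$. Hence, almost everywhere on $\{g_\lambda<\infty\}$,
\[
g_\lambda\ \ge\ \E_\gamma\big[(\phi_\lambda-g_\lambda(\hX))_+\mid\hX=\cdot\,\big]+a\,g_\lambda+(1-a)h_{\gamma_n}.
\]
Letting $n\to\infty$ shows that the conditional expectation vanishes there. Since $N_\lambda\subset\{g_\lambda<\infty\}\times\cX$, we get $\gamma(N_\lambda)=0$.

\emph{Step 3: all multipliers.} Let $N$ be the union of the $N_q$ over rational $q>0$, and fix $\lambda\ge0$. As $q\downarrow\lambda$ we have $\phi_q\uparrow\phi_\lambda$, and $g_q$ increases almost everywhere. So $\Phi^N_\lambda\le\sup_{q>\lambda}g_q$, and monotone convergence gives
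\[
\E^*_{\hP}[\Phi^N_\lambda]\le\sup_{q>\lambda}G(q)\le G(\lambda).
\]
Conversely, let $N'$ be any polar set and let $g\ge\Phi^{N'}_\lambda$ be measurable. Then $\phi_\lambda\le g(\hX)$ almost surely under every plan, so $G(\lambda)\le\E^*_{\hP}[\Phi^{N'}_\lambda]$. Now apply \eqref{leg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(II)]
First let $\rho>0$. Formula \eqref{D} holds on Suslin spaces \cite[Theorem 1, Proposition 1, Example 3]{ZYG}. An unbounded $\Lambda$ has infinite objective value in \eqref{DL}, and a bounded one does no better than the constant $\sup\Lambda$. Since $\Phi_\lambda$ decreases in $\lambda$, omitting $\lambda=0$ does not change the infimum. This proves \eqref{DL} for $\rho>0$.

Now let $\rho=0$. The minimum of two gauges is a gauge, and $\Psi_\delta$ increases with $\delta$. Hence there are gauges $\delta_1\ge\delta_2\ge\cdots$ such that $\Psi_{\delta_n}$ decreases almost everywhere to
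\[
g:=\operatorname*{ess\,inf}_{\delta}\Psi_\delta .
\]
Take $g$ Borel with $g\ge f$. We prove, from left to right, the four inequalities
\[
\cL(0)\ \le\ \inf_\Lambda\E_{\hP}[\Phi_\Lambda]\ \le\ \inf_\delta\E_{\hP}[\Psi_\delta]\ \le\ \E_{\hP}[g]\ \le\ \cL(0).
\]

\emph{First inequality.} Suppose only that $\cK_{c\wedge1}(\hP,\P)=0$, and take a minimizing sequence $\gamma_n\in\Gamma(\hP,\P)$. For $t\in\R$ and $\epsilon>0$,
\[
\P\{f>t+\epsilon\}\le\hP\{\Phi_\Lambda>t\}+\gamma_n\{c(\hx,x)\ge\epsilon/\Lambda(x)\}.
\]
The last term tends to zero by \eqref{tight}. Thus $\P\{f>t\}\le\hP\{\Phi_\Lambda>t\}$ for all $t$, and so $\E_\P[f]\le\E_{\hP}[\Phi_\Lambda]$.

\emph{Second inequality.} Given $\delta$ and $M>0$, put $\Lambda:=(|f|+M)/\delta$. Then $\Phi_\Lambda\le\Psi_\delta\vee(-M)$. Let $M\to\infty$, using $\Psi_\delta\ge f$.

\emph{Third inequality.} We may assume that $g$ is integrable. Fix $\epsilon>0$. By dominated convergence, for each $j\in\mathbb Z$ there is $n_j$ such that
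\[
e_j:=(j\epsilon-g)_+\,\one\{\Psi_{\delta_{n_j}}>j\epsilon\}\qquad\text{satisfies}\qquad\E_{\hP}[e_j]\le\epsilon2^{-|j|}.
\]
Define $\delta:=\delta_{n_j}$ on $B_j:=\{j\epsilon<f\le(j+1)\epsilon\}$. If $x\in B_j$ and $c(\hx,x)<\delta(x)$, then $\Psi_{\delta_{n_j}}(\hx)>j\epsilon$, and hence $f(x)\le g(\hx)+e_j(\hx)+\epsilon$. Therefore $\Psi_\delta\le g+\epsilon+\sum_je_j$ and $\E_{\hP}[\Psi_\delta]\le\E_{\hP}[g]+4\epsilon$.

\emph{Fourth inequality.} Let $u$ be a step minorant of $g$. For each value $t$ of $u$, let $\mu_t$ be the restriction of $\hP$ to $\{u=t\}$. For every gauge $\delta$ we have $\Psi_\delta\ge g>t$ $\mu_t$-almost everywhere. That is, $\mu_t$-almost every $\hx$ admits an $x$ with $f(x)>t$ and $c(\hx,x)<\delta(x)$. The covering principle, Proposition~\ref{prop:cover} below, then gives a measure $\nu_t$ concentrated on $\{f>t\}$ with $\cK_c(\mu_t,\nu_t)=0$. The probability measure $\P:=\sum_t\nu_t$ satisfies $\cK_c(\hP,\P)=0$ and $\E_\P[f]\ge\E_{\hP}[u]$. Take the supremum over $u$.
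\end{proof}

We now place these arguments among earlier ones. Step 1 is due to Zhang, Yang and Gao. The idea of imposing dual constraints only off polar sets comes from martingale transport, where Beiglb\"ock, Nutz and Touzi \cite{BNT} used it to close duality gaps. With one free marginal, pasting is enough to carry it out. Part (II) cannot be obtained from the Legendre transform of $\cL$, which does not detect the value at a jump. Nor can it be obtained by measurable selection, since the distributions that determine $\cL(0)$ may admit no optimal coupling with $\hP$ (Example~\ref{ex:three}).

\section{Discussion on the Covering and Interchangeability Principles}\label{sec:cover}

Let $\cX$ be a Suslin space, and let $k:\cX\times\cX\to[0,\infty]$ be Borel. It need not vanish on the diagonal.

\begin{definition}
A Borel set $B$ \emph{$k$-covers} a finite measure $\mu$ if, for every gauge $\delta$, the measure $\mu$ is concentrated on the universally measurable set
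\[
V_k(B,\delta):=\{\hx:\ k(\hx,x)<\delta(x)\text{ for some }x\in B\}.
\]
\end{definition}

\begin{proposition}[Covering principle]\label{prop:cover}
Let $k$ be real-valued or lower semi-continuous. Then $B$ $k$-covers $\mu$ if and only if $\cK_k(\mu,\nu)=0$ for some measure $\nu$ concentrated on $B$.

In that case, given a Borel $f:\cX\to\R$, one can arrange that $\mu=\sum_{j\ge1}\mu_j$ and $\nu=\sum_{j\ge1}\nu_j$, where $\cK_k(\mu_j,\nu_j)=0$ and $f\in L^\infty(\nu_j)$.
\end{proposition}

\begin{remark}
Constant gauges and measurable selection give, for each $n$, a measure on $B$ that can be reached at cost $O(1/n)$. The difficulty is to find one measure that serves for all $n$. This is a transport problem with infinitely many marginals, for a sequence $(X,\hX_1,\hX_2,\dots)$ with $k(\hX_n,X)<1/n$. Kellerer \cite{Kel} treated Borel costs with finitely many marginals by capacitability; see also \cite{BLS}. We borrow this approach and the tree construction from Choquet's theorem \cite[Theorem 30.13]{Kec}. The new ingredient is a tail term in the covering functional, which allows marginals to be added one at a time without loss.
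\end{remark}

We turn to the question of when the polar set in Theorem~\ref{thm:main}(I) is unnecessary. For $c=d^p$, interchangeability is proved in \cite[Proposition 2]{ZYG} when $\hP$ is tight. For Borel losses, no condition on the metric space or on $\hP$ is needed.

\begin{proposition}\label{prop:metric}
Let Assumption~\ref{A} hold on an arbitrary metric space $(\cX,d)$ with its Borel $\sigma$-algebra. Suppose that $c(\cdot,x)$ is upper semi-continuous for each $x$. Then every $\phi_\lambda$ satisfies the interchangeability principle, and \eqref{D} holds. The same is true if $\cF\otimes\cF$ is replaced throughout by the Borel $\sigma$-algebra of $\cX\times\cX$.
\end{proposition}

The last sentence covers $c=d^p$ on those nonseparable spaces where $d$ is not $\cF\otimes\cF$-measurable.

\section{Examples}\label{sec:ex}

In the first three examples, $\cX$ consists of points $(t,i)$ with $t\in[0,1]$ and an integer level $i$. The loss is $f(t,i)=i$, and $\hP$ is uniform on level $0$. The first two adapt standard examples of nonattainment and of duality gaps in optimal transport; see \cite{BS}.

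\begin{example}[The multiplier must depend on the destination alone]\label{ex:three}
Let levels $0$ and $1$ be copies of $[0,1]$, and let level $2$ consist of the rationals in $[0,1]$. Put $c((s,0),(t,i))=|s-t|$ when $i\ge1$ and $s\ne t$. All other off-diagonal pairs cost $1$.

Moving to nearby rationals shows that $\cL(\rho)=2$ for $\rho>0$. The only plan of cost zero is the diagonal one, whose expected loss is $0$. Yet $\cL(0)=1$. Indeed, rotation by $\epsilon$ modulo $1$ reaches the uniform law on level $1$ at cost at most $2\epsilon$. Conversely, a gauge equal to $\epsilon2^{-n}$ at the $n$th point of level $2$ gives $\E_{\hP}[\Psi_\delta]\le1+2\epsilon$.

At $\rho=0$, multipliers $\Lambda(\hx)$ give the value $2$, which is too large. The multiplier $\Lambda(\hx,x)=2/c(\hx,x)$, defined off the diagonal, gives $0$, which violates weak duality.
\end{example}

\begin{example}[Infinite costs without semi-continuity]\label{ex:inf}
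Let $\cX=[0,1]\times\{0,1\}$. Put $c((s,0),(t,1))=s-t$ when $t<s$, and let all other off-diagonal pairs cost $\infty$. Every plan of finite cost from $\hP$ to $\P$ costs $\frac12-\E_\P[t]$, which is positive unless nothing moves. So $\cL(0)=0$.

The uniform law $\P$ on level $1$ has $\cK_{c\wedge1}(\hP,\P)=0$, by rotation through $-\epsilon$. The first two inequalities in the proof of (II) used nothing more. Hence the right-hand sides of \eqref{DL} at $\rho=0$ and of \eqref{D0} both equal $1$.
\end{example}

\begin{example}[The outer expectation]
Let level $0$ be $[0,1]$, and let level $1$ be a set $S\subset[0,1]$ of inner measure $0$ and outer measure $1$. Put $c((s,i),(t,j))=\one\{s\ne t\}$. Lebesgue outer measure is a probability measure on the Borel sets of $S$. Its image under $s\mapsto((s,0),(s,1))$ is a plan of cost zero, so $\cS(1)=1$. For every polar $N$, the function $\Phi^N_1$ thus has outer expectation $1$ and is at most $\one_S$ on level $0$. It cannot be $\hP$-measurable.
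\end{example}

\begin{example}[A duality gap in a subset of the plane]\label{ex:gap}
A set is \emph{universally null} if it has outer measure zero for every finite Borel measure that vanishes on points. By a theorem of Grzegorek \cite{Grz}, there are a set $S\subset[0,1]$ of positive outer Lebesgue measure, a universally null set $U\subset[0,1]$, and a bijection from $S$ to $U$. Let $H$ be the graph of the bijection, and set
\[
\cX=(S\times\{-1\})\cup H\subset\R^2,\qquad f=\one_H,\qquad c(\hx,x)=\one\{\hx_1\ne x_1\}.
\]
Let $\hP$ be normalized outer Lebesgue measure on $S\times\{-1\}$. The space is separable and metric, $f$ is continuous, and $c$ is bounded and lower semi-continuous.

The second coordinate maps $H$ injectively onto $U$. So every finite Borel measure on $H$ is concentrated on a countable set. As $\hP$ vanishes on points, the set $N=\{(\hx,x):x\in H,\ \hx_1=x_1\}$ is polar. Mass moved to $H$ therefore pays unit cost, and $\cL(\rho)=\rho\wedge1$.

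However, $\Phi_\lambda\equiv\Phi_\Lambda\equiv1$, so \eqref{D} and \eqref{DL} both return $1$. Thus the theorem of \cite{BM} does not extend to separable metric spaces, even when the dual integrand is measurable. After deleting $N$ we have $\Phi^N_\lambda=(1-\lambda)_+$ almost everywhere, and \eqref{DN} returns $\rho\wedge1$.
\end{example}

\section{Extensions}\label{sec:ext}

In this section $\cX$ is a Suslin space, Assumption~\ref{A} holds, and $c$ is real-valued.

\subsection{Existence of a Worst-Case Distribution}

Fix $\rho>0$ with $\cL(\rho)<\infty$, and let $\lambda$ be any minimizer in \eqref{D}. Then $\Phi_\lambda$ is integrable. Let $\Phi$ be a real-valued Borel version of it, and define the \emph{slack cost}
\[
s(\hx,x):=\big(\Phi(\hx)-f(x)+\lambda c(\hx,x)\big)_+ .
\]
The positive part matters only for $\hx$ in a null set.

\begin{theorem}\label{thm:exist}
The supremum in \eqref{P} is attained if and only if there is an integrable Borel function $r:\cX\to\R$ with $\E_{\hP}[r]=\rho$ such that $\cX$ both $k^{\downarrow}$-covers and $k^{\uparrow}$-covers $\hP$, where
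\[
k^{\downarrow}(\hx,x):=s(\hx,x)+\big(c(\hx,x)-r(\hx)\big)_+,\qquad
k^{\uparrow}(\hx,x):=s(\hx,x)+\lambda\big(r(\hx)-c(\hx,x)\big)_+ .
\]
\end{theorem}

The function $r$ divides the budget among the nominal points. Almost every $\hx$ must have near-maximizers that cost at most $r(\hx)$ and, if $\lambda>0$, near-maximizers that cost at least $r(\hx)$. All tolerances are set by an arbitrary gauge at the destination.

Gao and Kleywegt \cite{GK} construct worst-case distributions by mixing nearest and farthest exact maximizers, and our proof keeps their mixing step. For Borel data, exact maximizers do not decide the question.

\begin{example}
On $\cX=[0,1]\times[0,\infty)$, let $\hP$ be uniform on $[0,1]\times\{0\}$, let $f(t,y)=2y$, and let
\[
c((t',y'),(t,y))=(y-y')^2+|t-t'|+\one\{t=t',\ y\ne y'\}.
\]
For $\lambda>0$ we have $\Phi_\lambda(t',0)=1/\lambda$, and this supremum is never attained. Nevertheless, small rotations show that the uniform law on $[0,1]\times\{\sqrt\rho\}$ is feasible. It attains $\cL(\rho)=2\sqrt\rho$.
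\end{example}

\subsection{Transport Balls of Infinite Order}

For a continuous cost on a Polish space, \cite[Theorem 2]{ZYG} gives the dual for the maximum transport cost, and \cite{ZYG} shows that this formula can fail for discontinuous costs. There is an exact formula for every bounded Borel cost if the ball of infinite order is defined as the intersection of the balls of finite order.

\begin{corollary}\label{cor}
If $c$ is bounded, then for every $\rho\ge0$,
\[
\sup\big\{\E_\P[f]:\ \cK_{c^p}(\hP,\P)\le\rho^p\text{ for all }p\ge1\big\}
=\inf_\delta\E_{\hP}\Big[\sup\big\{f(x):\ c(\hX,x)<\rho+\delta(x)\big\}\Big].
\]
\end{corollary}

This ball contains the one defined in \cite{ZYG} through essential suprema. We do not claim the formula for the smaller ball.

\section{Concluding Remarks}\label{sec:end}

The two restrictions in the theorem of Zhang, Yang and Gao have different remedies. A gap caused by the failure of interchangeability comes from pairs that no plan can use, and deleting them closes it. A gap at radius zero comes from charging the same price at every destination, and a variable price closes it. We have not found an exact dual at radius zero for infinite-valued costs that are not lower semi-continuous, or for non-Suslin spaces. By Examples~\ref{ex:inf} and~\ref{ex:gap}, it would have to differ from \eqref{DL}.

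\appendix
\section{Auxiliary Results}

We use three published results.
\begin{enumerate}
\item[(F1)] A Suslin space $\cX$ is Borel isomorphic to an analytic subset of $[0,1]$. Every open subset of $\cX\times\cX$ is a countable union of open rectangles \cite[Sections 6.6--6.7]{Bog}.
\item[(F2)] (Novikov.) If analytic sets $C_n\subset[0,1]$ have empty intersection, then there are Borel sets $D_n\supset C_n$ with empty intersection \cite[Theorem 28.5]{Kec}.
\item[(F3)] (Beiglb\"ock and Schachermayer.) Let $\mu,\nu$ be Borel probability measures on Polish spaces. If $k\ge0$ is Borel and $\mu\otimes\nu$-almost everywhere finite, and $\cK_k(\mu,\nu)<\infty$, then $\cK_{k\wedge n}(\mu,\nu)\uparrow\cK_k(\mu,\nu)$ \cite[Corollary 1.3]{BS}.
\end{enumerate}
A finite measure on an analytic subset of $[0,1]$ is concentrated on a Borel subset of it. So (F3) holds on Suslin spaces, and by scaling it holds for finite measures of equal mass.

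In the following lemmas, $\cX$ is Suslin, $k:\cX\times\cX\to[0,\infty]$ is any Borel function, and $\mu,\nu$ are finite measures.

\begin{lemma}\label{lem:lsc}
The function $(a,b)\mapsto\cK_{k\wedge1}(a\mu,b\nu)$ is weakly lower semi-continuous on the set of $(a,b)\in L^2(\mu)\times L^2(\nu)$ with $0\le a,b\le1$ and $\int a\,d\mu=\int b\,d\nu$.
\end{lemma}

\begin{lemma}\label{lem:limit}
If $\cK_{k\wedge1}(\mu,\nu)=0$, there are $\gamma_n,\gamma\in\Gamma(\mu,\nu)$ with $\int(k\wedge1)\,d\gamma_n\to0$ such that:
\begin{enumerate}
\item[\upshape(a)] $\gamma(U)\le\liminf_n\gamma_n(U)$ for every countable union $U$ of Borel rectangles;
\item[\upshape(b)] for every Borel set $D$, the marginals $\mu',\nu'$ of $\one_D\gamma$ satisfy $\cK_{k\wedge1}(\mu',\nu')=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cap}
If $B$ $k$-covers $\mu\ne0$, there are a nonzero $\mu'\le\mu$ and a measure $\nu'$ concentrated on $B$ with $\cK_{k\wedge1}(\mu',\nu')=0$.
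\end{lemma}

Limits of minimizing sequences, as in Lemma~\ref{lem:limit}, also appear in the work of Beiglb\"ock and Pratelli on rectified costs \cite{BP}.

\section{Additional Proofs}

\subsection{Proofs of the Auxiliary Results}

The three lemmas involve only the Borel structure of $\cX$. By (F1), we take $\cX$ to be an analytic subset of $[0,1]$, and we regard measures on $\cX$ as measures on $[0,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:lsc}]
Call the function $F$. It is convex, and its domain is closed and convex, so it suffices to prove norm continuity. Take two points $(a,b)$, $(a',b')$ of the domain and $\gamma\in\Gamma(a\mu,b\nu)$. Multiply $\gamma$ by
\[
\frac{a\wedge a'}{a}(\hx)\cdot\frac{b\wedge b'}{b}(x).
\]
This removes mass at most $\|a-a'\|_1+\|b-b'\|_1$, and the new marginals are dominated by $a'\mu$ and $b'\nu$. Complete the result to a coupling of $a'\mu$ and $b'\nu$ by adding the normalized product of the two deficits. Since $k\wedge1\le1$, we obtain
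\[
F(a',b')\le F(a,b)+2\|a-a'\|_1+\|b-b'\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Choose a minimizing sequence $\gamma_n$ that converges weakly on $[0,1]^2$. Its limit $\gamma$ has marginals $\mu,\nu$, so it is concentrated on $\cX\times\cX$. For continuous $u$ and bounded Borel $v,w$,
\begin{equation}\label{stable}
\int u(\hx,x)v(\hx)w(x)\,d\gamma_n\to\int u(\hx,x)v(\hx)w(x)\,d\gamma .
\end{equation}
To see this, approximate $v$ in $L^1(\mu)$ and $w$ in $L^1(\nu)$ by uniformly bounded continuous functions. The errors are uniform in $n$ because the marginals are fixed.

Taking $u=1$ gives convergence on Borel rectangles, hence on their finite unions. This implies (a).

For (b), let $u$ be continuous with $0\le u\le1$. By \eqref{stable}, the marginal densities of $u\gamma_n$ converge weakly in $L^2$ to those of $u\gamma$. By Lemma~\ref{lem:lsc}, $\cK_{k\wedge1}$ vanishes at the marginals of $u\gamma$. Now let $u\to\one_D$ in $L^1(\gamma)$ and apply Lemma~\ref{lem:lsc} again.
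\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Normalize $\mu$ to have mass $1$. Put $U_n(x):=\{\hx\in\cX:k(\hx,x)<1/n\}$. For bounded Borel $h:[0,1]\to[0,\infty)$, define
\[
\underline h(x):=\sup_n\ \inf_{U_n(x)}h,\qquad\text{with }\inf\varnothing=\infty .
\]
The supremum is an increasing limit. So for each $x$, the map $h\mapsto\underline h(x)$ is nondecreasing, concave and superadditive.

\emph{Step 1: if $\underline h\ge1$ on $B$, then $\int h\,d\mu\ge1$.} Fix $t<1$. The sets
\[
C_n:=\{x\in B:\ h(\hx)\le t\text{ for some }\hx\in U_n(x)\}
\]
are analytic and have empty intersection. Take $D_n$ from (F2) and define the gauge $\delta(x):=1/\min\{n:x\notin D_n\}$. Then $h>t$ on $V_k(B,\delta)$, which has full measure. Let $t\uparrow1$.

\emph{Step 2: covering functionals.} The set $A_n:=\{(\hx,x)\in\cX\times B:k(\hx,x)<1/n\}$ is analytic. It is nonempty, by the covering hypothesis for $\delta\equiv1/n$. Choose a continuous surjection $(\eta_n,\xi_n)$ from the Baire space $\cN=\mathbb N^{\mathbb N}$ onto $A_n$. Let
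\[
W_m:=\{w\in\cN^m:\ \xi_1(w_1)=\dots=\xi_m(w_m)\},
\]
and write $\xi(w)$ for the common value. Call a tuple $(h_0,\dots,h_m)$ of bounded nonnegative Borel functions \emph{admissible} for $E\subset W_m$ if
\[
\underline{h_0}(\xi(w))+\sum_{n=1}^mh_n(\eta_n(w_n))\ge1\qquad\text{for all }w\in E .
\]
Its \emph{weight} is $\int(h_0+\dots+h_m)\,d\mu$. Let $I_m(E)\in[0,1]$ be the infimum of the weights of admissible tuples, and put $E^+:=(E\times\cN)\cap W_{m+1}$. We claim that
\begin{equation}\label{ext}
I_1(W_1)\ge1,\qquad I_{m+1}(E^+)\ge I_m(E).
\end{equation}
Let $(h_0,\dots,h_{m+1})$ be admissible for $E^+$, and fix $w\in E$ with $\xi(w)=x$. Every $\hx\in U_{m+1}(x)$ equals $\eta_{m+1}(w_{m+1})$ for some extension $(w,w_{m+1})\in E^+$. Taking the infimum over $\hx$, which is $\infty$ if there is none, gives
\[
1\le\underline{h_0}(x)+\inf_{U_{m+1}(x)}h_{m+1}+\sum_{n=1}^mh_n(\eta_n(w_n))
\le\underline{(h_0+h_{m+1})}(x)+\sum_{n=1}^mh_n(\eta_n(w_n)).
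\]
So $(h_0+h_{m+1},h_1,\dots,h_m)$ is admissible for $E$ and has the same weight. In the same way, if $(h_0,h_1)$ is admissible for $W_1$, then $\underline{(h_0+h_1)}\ge1$ on $B$, and Step 1 applies. This proves \eqref{ext}.

\emph{Step 3: if $E^j\uparrow E$, then $I_m(E^j)\uparrow I_m(E)$.} Let $\alpha>\sup_jI_m(E^j)$ and $\epsilon>0$. Choose tuples $h^j$ that are admissible for $E^j$ and have weight less than $\alpha$. Truncation at $1$ preserves admissibility, so we may assume that their entries take values in $[0,1]$. Let $h$ be a weak cluster point in $L^2(\mu)^{m+1}$; its weight is at most $\alpha$.

By Mazur's lemma, there is a finite convex combination $\tilde h^j$ of $h^j,h^{j+1},\dots$ with
\[
\sum_{n=0}^m\|\tilde h^j_n-h_n\|_{L^1(\mu)}\le\epsilon2^{-j}.
\]
By concavity, $\tilde h^j$ is admissible for $E^j$. By monotonicity, the pointwise supremum $\sup_j\tilde h^j$, taken in each entry, is admissible for $E$. Its weight is at most $\alpha+\epsilon$.

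\emph{Step 4: a compact set.} We choose integers $b_1,b_2,\dots$ recursively so that the sets
\[
E_m:=\{w\in W_m:\ w_n(i)\le b_{\max(n,i)}\text{ for all }n,i\le m\}
\]
satisfy $I_m(E_m)>1/2$. This is possible by \eqref{ext} and Step 3, because $E_1\uparrow W_1$ as $b_1\to\infty$ and $E_{m+1}\uparrow E_m^+$ as $b_{m+1}\to\infty$. Put
\[
W:=\{w\in\cN^{\mathbb N}:\ (w_1,\dots,w_m)\in E_m\text{ for all }m\}.
\]
This is a closed subset of a product of finite sets, so it is compact.

Suppose that $w^m\in E_m$ for infinitely many $m$. Each coordinate $w^m_n(i)$ is eventually defined and bounded. Hence a subsequence converges coordinatewise, and the limit lies in $W$ by continuity of the $\xi_n$. In particular, $W\ne\varnothing$.

Now let $h_1,\dots,h_l\ge0$ be continuous on $[0,1]$, with $\sum_{n\le l}h_n(\eta_n(w_n))\ge1$ on $W$. Fix $t\in(0,1)$. The same sum exceeds $t$ on all of $E_m$ for some $m\ge l$, since otherwise the preceding paragraph would give a point of $W$ where it is at most $t$. Then $(0,h_1/t,\dots,h_l/t,0,\dots,0)$ is admissible for $E_m$. Letting $t\uparrow1$, we conclude that
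\begin{equation}\label{half}
\sum_{n\le l}\int h_n\,d\mu\ge\tfrac12 .
\end{equation}

\emph{Step 5: a measure.} For $F\in C(W)$, define
\[
p(F):=\inf\Big\{\sum_{n\le l}\int h_n\,d\mu:\ l\ge1,\ h_n\ge0\text{ continuous},\ \sum_{n\le l}h_n(\eta_n(w_n))\ge F(w)\text{ on }W\Big\}.
\]
This functional is finite and sublinear. It vanishes when $F\le0$, and $p(1)\ge1/2$ by \eqref{half}. The Hahn--Banach theorem gives a linear functional that is dominated by $p$ and agrees with $p$ at $1$. It is positive, so it is represented by a measure $\sigma$ on $W$ of mass in $[1/2,1]$.

Let $\gamma_n$ be the image of $\sigma$ under $w\mapsto(\eta_n(w_n),\xi_n(w_n))$. It is concentrated on $A_n$. Its second marginal $\nu'$ does not depend on $n$ and is concentrated on $B$. For continuous $h\ge0$, domination by $p$ gives $\int h(\hx)\,d\gamma_n\le\int h\,d\mu$. So the first marginal is $a_n\mu$ with $0\le a_n\le1$, and $\cK_{k\wedge1}(a_n\mu,\nu')\le1/n$.

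Let $a$ be a weak cluster point of $(a_n)$ in $L^2(\mu)$. The measure $\mu':=a\mu$ has mass at least $1/2$, and Lemma~\ref{lem:lsc} gives $\cK_{k\wedge1}(\mu',\nu')=0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:cover}}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Suppose that $\nu$ exists, and let $\gamma_n$ be a minimizing sequence. By \eqref{tight},
\[
\mu(\cX\setminus V_k(B,\delta))\le\gamma_n\{k(\hx,x)\ge\delta(x)\}\to0 .
\]

For the converse, call a pair $(\mu',\nu')$ \emph{good} if $\nu'$ is concentrated on $B$, $f\in L^\infty(\nu')$, and $\cK_k(\mu',\nu')=0$. We first show that if $B$ $k$-covers $\mu\ne0$, then there is a good pair with $0\ne\mu'\le\mu$.

Apply Lemma~\ref{lem:limit} to the pair supplied by Lemma~\ref{lem:cap}, obtaining $\gamma_n$ and $\gamma\ne0$. If $k$ is lower semi-continuous in the original topology of $\cX$, then (F1) and Lemma~\ref{lem:limit}(a) give $\gamma\{k>t\}=0$ for all $t>0$. Under either hypothesis, therefore, the set
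\[
D:=\{(\hx,x):\ k(\hx,x)\le M,\ |f(x)|\le M\}
\]
has $\gamma(D)>0$ for large $M$. Let $\mu',\nu'$ be the marginals of $\one_D\gamma$. In the semi-continuous case $\one_D\gamma$ has cost zero. In the real-valued case it has finite cost, and Lemma~\ref{lem:limit}(b) gives
\[
\cK_{k\wedge n}(\mu',\nu')\le n\,\cK_{k\wedge1}(\mu',\nu')=0 .
\]
So $\cK_k(\mu',\nu')=0$ by (F3), and the pair is good.

Now choose good pairs $(\mu_j,\nu_j)$ successively, subject to $\mu_j\le\mu-\sum_{i<j}\mu_i$. At each stage, take a pair whose mass is at least half the supremum of the available masses. The chosen masses are summable, so these suprema tend to zero. The remainder $\mu-\sum_j\mu_j$ is $k$-covered by $B$. If it were nonzero, the first part would give a nonzero good pair available at every stage, a contradiction. Hence $\mu=\sum_j\mu_j$. Adding couplings of cost at most $\epsilon2^{-j}$ shows that $\cK_k(\mu,\sum_j\nu_j)=0$.
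\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:metric}]
We use a well-ordering device of Montgomery \cite{Mon}. Each $\phi_\lambda(\cdot,x)$ is lower semi-continuous, so $\Phi_\lambda$ is lower semi-continuous and hence Borel. Well-order $\cX$ by $\prec$ and fix $t\in\R$. The open sets $O_x:=\{\phi_\lambda(\cdot,x)>t\}$ have union $\{\Phi_\lambda>t\}$. For $\hx$ in this union, let $T_t(\hx)$ be the first $x$ with $\hx\in O_x$. The sets
\[
F_{x,n}:=\{\hx:\ d(\hx,\cX\setminus O_x)\ge1/n\}\setminus\bigcup_{y\prec x}O_y
\]
are closed, and $\bigcup_nF_{x,n}=\{T_t=x\}$.

If $y\prec x$, then $F_{x,n}$ misses $O_y$, so its distance from $F_{y,n}$ is at least $1/n$. Thus $F_n:=\bigcup_xF_{x,n}$ is closed, and $T_t$ is locally constant on it. The map $\hx\mapsto(\hx,T_t(\hx))$ is continuous on each $F_n$. It is therefore a Borel map into $\cX\times\cX$.

Given a step minorant $u$ of $\Phi_\lambda$, set $T:=T_t$ on $\{u=t\}$. The law of $(\hX,T(\hX))$ is a plan for either $\sigma$-algebra, and $\phi_\lambda>u(\hX)$ under it. Taking the supremum over $u$ gives $G(\lambda)\ge\E_{\hP}[\Phi_\lambda]$, and the reverse inequality is immediate. The proof of \eqref{leg} works for either $\sigma$-algebra, so \eqref{D} follows.
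\end{proof}

\subsection{Proofs for Section \ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We have $\cL(\rho)=\lambda\rho+\E_{\hP}[\Phi]$. For $\hx$ outside a fixed null set, which we ignore,
\begin{equation}\label{slack}
f(x)=\Phi(\hx)+\lambda c(\hx,x)-s(\hx,x).
\end{equation}
If $\lambda>0$ and $f\in L^1(\P)$, it follows that
\begin{equation}\label{slack2}
\cK_s(\hP,\P)=\cL(\rho)-\E_\P[f]+\lambda\big(\cK_c(\hP,\P)-\rho\big).
\end{equation}

\emph{Sufficiency.} For any $\mu\le\hP$, Proposition~\ref{prop:cover} gives a measure $\mu^{\downarrow}$ with $\cK_{k^{\downarrow}}(\mu,\mu^{\downarrow})=0$. From $s\le k^{\downarrow}$, $c\le r+k^{\downarrow}$ and \eqref{slack}, we obtain
\[
\cK_s(\mu,\mu^{\downarrow})=0,\qquad\cK_c(\mu,\mu^{\downarrow})\le\int r\,d\mu,\qquad f\in L^1(\mu^{\downarrow}),\qquad\int f\,d\mu^{\downarrow}\ge\int\Phi\,d\mu .
\]
In particular, $\P_0:=\hP^{\downarrow}$ is feasible. It is optimal if $\lambda=0$, so assume $\lambda>0$.

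We construct $\P_1$ with $\cK_s(\hP,\P_1)=0$ and $\cL(\rho)\le\E_{\P_1}[f]<\infty$. Apply Proposition~\ref{prop:cover} to $k^{\uparrow}$, obtaining $\hP=\sum_j\mu_j$ and $\nu=\sum_j\nu_j$. By \eqref{slack},
\[
f(x)\ge\Phi(\hx)+\lambda r(\hx)-k^{\uparrow}(\hx,x).
\]
So $f_-$ is $\nu$-integrable and $\int f\,d\nu\ge\cL(\rho)$. If this integral is finite, take $\P_1=\nu$. Otherwise take
\[
\P_1:=\sum_{j\le J}\nu_j+\Big(\sum_{j>J}\mu_j\Big)^{\downarrow}.
\]
Then $\cK_s(\hP,\P_1)=0$ and $f\in L^1(\P_1)$. Also $\E_{\P_1}[f]\ge\sum_{j\le J}\int f\,d\nu_j-\E_{\hP}|\Phi|$, which exceeds $\cL(\rho)$ for large $J$.

Since $\E_{\P_0}[f]\le\cL(\rho)$, some mixture $\P$ of $\P_0$ and $\P_1$ has $\E_\P[f]=\cL(\rho)$ and $\cK_s(\hP,\P)=0$. By \eqref{slack2}, $\cK_c(\hP,\P)=\rho$. Thus $\P$ is optimal.

\emph{Necessity when $\lambda=0$.} Here $\Phi=\sup f=\cL(\rho)$, so an optimal $\P$ is concentrated on $B:=\{f=\sup f\}$. We have $s(\hx,x)=0$ for $x\in B$. Let $m$ be a real-valued Borel version of the universally measurable function $\inf_{x\in B}c(\cdot,x)$. Then $\E_{\hP}[m]\le\cK_c(\hP,\P)\le\rho$. Put $r:=m+\rho-\E_{\hP}[m]$.

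If $\E_{\hP}[m]<\rho$, almost every $\hx$ has an $x\in B$ with $k^{\downarrow}(\hx,x)=0$. If $\E_{\hP}[m]=\rho$, then $\cK_{k^{\downarrow}}(\hP,\P)=\cK_c(\hP,\P)-\rho=0$, and Proposition~\ref{prop:cover} applies. In both cases $\cX$ $k^{\downarrow}$-covers $\hP$. The same holds for $k^{\uparrow}=s\le k^{\downarrow}$.

\emph{Necessity when $\lambda>0$.} An optimal $\P$ has $f\in L^1(\P)$, and $\cK_s(\hP,\P)=0$ by \eqref{slack2}. Take $\gamma_n$ and $\gamma$ from Lemma~\ref{lem:limit} with $k=s$. Let $u$ be a real-valued Borel version of $\E_\gamma[f(X)\mid\hX=\cdot\,]$, and put $r:=(u-\Phi)/\lambda$. Then $\E_{\hP}[r]=\rho$, and \eqref{slack} becomes $\lambda(c-r)=s+f(x)-u(\hx)$. With $C:=1+1/\lambda$, this gives
\[
k^{\downarrow}\le C\big(s+(f(x)-u(\hx))_+\big),\qquad k^{\uparrow}\le C\big(s+(u(\hx)-f(x))_+\big).
\]
Fix a gauge $\delta$ and a Borel set $H$ with $\hP(H)>0$. Consider
\[
U:=\{(\hx,x):\ \hx\in H,\ f(x)-u(\hx)<\delta(x)/(2C)\}.
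\]
Inserting a rational number between $f(x)-\delta(x)/(2C)$ and $u(\hx)$ shows that $U$ is a countable union of Borel rectangles. Also $\gamma(U)>0$, because $f(x)-u(\hx)$ has $\gamma$-integral zero over $H\times\cX$. Hence $\liminf_n\gamma_n(U)>0$. On the other hand, $\gamma_n\{s\ge\delta(x)/(2C)\}\to0$ by \eqref{tight}.

It follows that some $(\hx,x)\in U$ has $k^{\downarrow}(\hx,x)<\delta(x)$. So $V_{k^{\downarrow}}(\cX,\delta)$ meets every Borel set of positive measure, and therefore has full measure. Reversing the sign of $f(x)-u(\hx)$ gives the same conclusion for $k^{\uparrow}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $c\le M$ and put $c':=(c-\rho)_+$. Since $c^p\le\rho^p+pM^{p-1}c'$, the equality $\cK_{c'}(\hP,\P)=0$ implies $\cK_{c^p}(\hP,\P)\le\rho^p$ for every $p$. Conversely, $c'\le\epsilon+Mc^p/(\rho+\epsilon)^p$. So these bounds imply
\[
\cK_{c'}(\hP,\P)\le\epsilon+M\big(\rho/(\rho+\epsilon)\big)^p ,
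\]
which tends to zero as $p\to\infty$ and then $\epsilon\to0$. The feasible set is thus the ball of radius zero for $c'$, and \eqref{D0} for this cost is the assertion.
\end{proof}

\end{document}
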